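# SHARP LIMITS OF SIGN ROUNDING FOR THE DIFFERENCE-OF-CONVEX ISING RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many Ising solvers replace spins by real amplitudes, add a quartic attractor, and return the signs of a minimizer. The Difference-of-Convex Hamiltonian (DOCH) solver sets the quadratic coefficient of the attractor to $\eta|\lambda_{\min}(\mathbf J)|$, where $\mathbf J$ is the coupling matrix. It is known to converge for $\eta>1$, but the quality of its rounded output was left open. We determine the worst-case loss of this relaxation.

For every fixed $\bar\eta>1$, we construct $n$-spin instances whose relaxation has exactly two local minimizers for all $\eta\in[0,\bar\eta]$. Both round to configurations whose energy is asymptotically the *highest* possible, and whose ratio to the ground-state energy is $-\Omega(n^{1/3})$. For $1<\eta\le\bar\eta$, DOCH converges to one of them from almost every initial point.

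For global minimizers we find the exact asymptotics when $1/2\le\eta=o(\sqrt n)$. The worst energy ratio is $-(1+o(1))(n/\eta^2)^{1/3}$. The worst MAX-CUT ratio is $(8/3+o(1))(\eta^2/n)^{1/6}$, and unweighted graphs attain it. In contrast, with a degree-weighted attractor and $\eta\ge1$, every global minimizer has energy ratio at least $0.43$.

## 1 INTRODUCTION

The Ising problem asks for a spin vector $s\in\{-1,1\}^n$ minimizing

$$\mathcal E(s)=-\tfrac12 s^\top \mathbf Js, \tag{1}$$

where $\mathbf J\ne\mathbf 0$ is symmetric with zero diagonal. It is NP-hard (Barahona, 1982) and encodes MAX-CUT, independent set and many other problems (Lucas, 2014). We write $\mathcal E^*<0$ for the minimum and call

$$\varrho(s)=\mathcal E(s)/\mathcal E^*$$

the *energy ratio* of $s$. A ground state has ratio $1$, and a uniformly random configuration has mean ratio $0$.

Coherent Ising machines (Wang et al., 2013) and simulated bifurcation (Goto et al., 2019) relax (1) to

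$$\mathcal H(x)=\frac\beta4\sum_i x_i^4-\frac\alpha2\|x\|^2-\frac12x^\top\mathbf Jx,\qquad x\in\mathbb R^n, \tag{2}$$

and output $\operatorname{sign}(x)$. Anonymous (2026) minimizes (2) by the DOCH iteration

$$x^{(k+1)}=\sqrt[3]{\beta^{-1}(\mathbf J+\alpha\mathbf I)x^{(k)}},\qquad \alpha=\eta\lambda_-,\qquad \lambda_-=-\lambda_{\min}(\mathbf J), \tag{3}$$

with $\eta$ tuned in $(0,2]$. That work proves convergence to a critical point in the *strict DC regime* $\eta>1$. It shows that rounding is exact if a global minimizer happens to be a vertex of a scaled hypercube. It leaves open a general guarantee, of the kind that Goemans & Williamson (1995) prove for the semidefinite relaxation of MAX-CUT.

The obstacle is known as amplitude heterogeneity: in (2), the coupling $J_{ij}$ is weighted by $|x_i||x_j|$. Wang et al. (2013) observed the resulting failures, and Leleu et al. (2019) proposed feedback to correct them. Cummins et al. (2025) study the effect on Möbius graphs, and Yamamura et al. (2023) study the landscape for random couplings by statistical-physics methods. For a fixed instance, global minimizers round to ground states once $\alpha$ is large enough (Liu et al., 2020; Liu & Xiao, 2026). A different, box-constrained relaxation preserves one-flip local minima (Banerjee et al., 2026). To our knowledge, the worst-case ratio of (2) at the shift used in (3) has not been determined. Our contributions are as follows.

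1. **Hard instances.** For bounded $\eta$, every local minimizer can round to a configuration of nearly maximal energy. No choice $\eta=o(n)$ guarantees a positive constant energy ratio, even for the best local minimizer (Theorem 3.2). For $\eta>1$, DOCH returns these configurations from almost every start (Corollary 3.3).
2. **Sharp rounding bounds.** For $\eta\ge1/2$, we bound the energy ratio and the cut ratio of every global minimizer. Both bounds have the correct leading constant when $\eta=o(\sqrt n)$ (Theorems 4.1 and 4.2).
3. **External fields and a remedy.** With bounded couplings and fields of comparable size, the extra-spin reduction makes the rounded global minimizer ignore the couplings (Theorem 5.1). A degree-weighted attractor gives global minimizers a constant energy ratio (Proposition 5.2).

**Table 1:** Worst-case ratios after sign rounding, for fixed $\eta\ge1$ and $n\to\infty$.

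| Problem | Global minimizer | Best local minimizer |
|---|---|---|
| General couplings (energy ratio) | $-(1+o(1))(n/\eta^2)^{1/3}$ | $-\Theta(n^{1/3})$ |
| MAX-CUT, nonnegative weights (cut ratio) | $(8/3+o(1))(\eta^2/n)^{1/6}$ | at least $1/600$ |

## 2 CONTINUOUS RELAXATION

Powers and roots of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. Throughout, $\beta>0$ and $\alpha=\eta\lambda_-$.

The Hamiltonian is coercive, so it has a global minimizer. We use two further facts from Anonymous (2026). The critical set of $\mathcal H$ is finite (Appendix F.8 there), and for $\eta>1$ every sequence (3) converges to a critical point (Theorem 4.5 there).

Rescaling $x$ by $\sqrt\beta$ reduces (2) and (3) to $\beta=1$ without changing any sign. When $\alpha>0$, we may instead measure $x$ in units of $\sqrt{\alpha/\beta}$. Up to a positive factor and a constant, $\mathcal H$ then becomes

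$$F(x)=\frac14\sum_i(x_i^2-1)^2-\frac12x^\top\mathbf Kx,\qquad \mathbf K=\mathbf J/\alpha,\qquad\lambda_{\min}(\mathbf K)=-1/\eta, \tag{4}$$

and the update becomes $x\mapsto\sqrt[3]{x+\mathbf Kx}$. The following elementary fact is proved in Appendix A.

**Proposition 2.1.** *Let $x$ be a global minimizer of $F$, with signs $s_i$ and amplitudes $r_i=|x_i|$. Then $r_i\ge1$ and $s_i(\mathbf Kx)_i=r_i^3-r_i$ for every $i$.*

## 3 HARD INSTANCES

The proofs for this section are in Appendix B.

The rule $\alpha=\eta\lambda_-$ sees only the bottom of the spectrum. A ferromagnetic clique on $m$ spins has $\lambda_-=1$, yet its amplitudes are of order $\sqrt m$. It can therefore control many other spins through couplings that contribute little to the Ising energy. To use this, we attach a clique to an $N$-spin coupling matrix $\mathbf L$:

$$\mathbf J=\begin{pmatrix}\mathbf 1_m\mathbf 1_m^\top-\mathbf I&\varepsilon\mathbf 1_m\mathbf 1_N^\top\\ \varepsilon\mathbf 1_N\mathbf 1_m^\top&\mathbf L\end{pmatrix}. \tag{5}$$

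**Proposition 3.1.** *Let $\bar\eta\ge1$, $0<\varepsilon\le1$ and $\varepsilon m^{3/2}\ge16\bar\eta^{3/2}$. Suppose $\mathbf L$ has constant row sums and $\|\mathbf L\|_\infty\le\bar\eta$. For every $\alpha\in[0,\bar\eta]$, the Hamiltonian of (5) has exactly two local minimizers $\pm x^*$, and $\operatorname{sign}(x^*)=\mathbf 1$. At every other critical point, the Hessian has a negative eigenvalue.*

The output is thus the same for every admissible $\mathbf L$. Our main construction chooses $\mathbf L$ to make this output poor.

**Theorem 3.2.** *Let $\bar\eta=\bar\eta(n)\ge1$. In each case below, for all large $n$, there is an $n$-spin instance such that, for every $\eta\in[0,\bar\eta]$, the Hamiltonian has exactly two local minimizers, with signs $\pm\mathbf 1$.*

*(a) If $\bar\eta=o(n^{1/6})$, the instance satisfies*

$$\mathcal E(\mathbf 1)=(1-o(1))\max_{s\in\{-1,1\}^n}\mathcal E(s),\qquad \varrho(\mathbf 1)\le-(1-o(1))\frac{n^{1/3}}{256\,\bar\eta^2}.$$

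*(b) If $\bar\eta=o(n)$, the instance satisfies $\varrho(\mathbf 1)\le(128+o(1))(\bar\eta/n)^{1/5}=o(1)$.*

These landscapes have no spurious local minima, and DOCH solves them to global optimality.

**Corollary 3.3.** *On these instances, for every $\eta\in(1,\bar\eta]$, DOCH converges to a global minimizer of $\mathcal H$ from Lebesgue-almost every initial point. Its output is then $\mathbf 1$ or $-\mathbf 1$ at all sufficiently late iterations.*

In particular, restarts from a continuous distribution do not improve the limiting output. The range $o(n)$ in Theorem 3.2(b) has the optimal order, for the following reason.

**Proposition 3.4.** *Let $\eta\ge3n$. For every instance and every $\sigma\in\{-1,1\}^n$, the Hamiltonian has a local minimizer with sign $\sigma$, and DOCH started at $\sqrt{\alpha/\beta}\,\sigma$ never changes a sign.*

## 4 ROUNDING ANALYSIS

We now determine what an exact solution of the relaxation guarantees. The proofs are in Appendix C. The first result shows that the exponent $1/3$ in Theorem 3.2(a) is optimal for fixed $\bar\eta$.

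**Theorem 4.1.** *For every instance and every $\eta\ge1/2$, each global minimizer $x^*$ of $\mathcal H$ satisfies*

$$\varrho(\operatorname{sign}x^*)\ge-1-(n/\eta^2)^{1/3}.$$

*If $1/2\le\eta=o(\sqrt n)$, there are instances on which every global minimizer has ratio $-(1+o(1))(n/\eta^2)^{1/3}$.*

For MAX-CUT, $\mathbf J=-\mathbf W/2$, where $\mathbf W$ is a nonnegative weighted adjacency matrix. Let $\operatorname{Cut}(s)$ be the weight of the cut defined by $s$. A random cut has at least half the optimal weight in expectation. The exactly solved relaxation can do much worse.

**Theorem 4.2.** *For every nonnegatively weighted graph and every $\eta\ge1/2$, each global minimizer satisfies*

$$\frac{\operatorname{Cut}(\operatorname{sign}x^*)}{\operatorname{MaxCut}}\ge\frac1{1+\frac38\eta^{-1/3}(n^{1/6}+1)}.$$

*If $1/2\le\eta=o(\sqrt n)$, there are unweighted graphs on which this ratio is $(8/3+o(1))(\eta^2/n)^{1/6}$ for every global minimizer.*

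The extremal graph is a regular bipartite graph together with one vertex joined to all of it. A constant guarantee thus requires $\eta=\Omega(\sqrt n)$.

For nonnegative weights, the failure cannot extend to all local minimizers.

**Proposition 4.3.** *For every nonnegatively weighted graph and every $\eta\ge1$, some local minimizer of $\mathcal H$ rounds to a cut containing at least $1/600$ of the total weight.*

We have not optimized this constant. For fixed $\eta\ge1$, the two results show that moving from a local minimizer to a global one can shrink the cut by a factor of order $n^{1/6}$.

## 5 EXTERNAL FIELDS AND REWEIGHTING

The proofs for this section are in Appendix D.

Anonymous (2026) treats the energy $-\frac12s^\top\mathbf Js-h^\top s$ by adding one spin with couplings $h$. A relaxed point $(y,t)\in\mathbb R^{n+1}$ is decoded as $\operatorname{sign}(ty)$. The added spin plays the same role as the extra vertex in Theorem 4.2, so the failure occurs on whole classes of ordinary instances. The difficulty of balancing fields against soft amplitudes is known in practice (Inui et al., 2022).

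**Theorem 5.1.** *Suppose $1\le|h_i|\le\bar h$ for all $i$ and $\|\mathbf J\|_\infty\le\Delta$. Put $\kappa=(\bar h+2)\Delta$. If $0\le\alpha\le n/\kappa^3-\kappa$, then every global minimizer of the $(n+1)$-spin Hamiltonian decodes to $\operatorname{sign}(h)$.*

The enlarged matrix has $\lambda_-\le\bar h\sqrt n+\Delta$. Hence the theorem applies for all large $n$ whenever $\eta$, $\bar h$ and $\Delta$ are bounded.

**Independent set.** On a $k$-regular graph with $k\ge2$, consider minimizing $-\sum_iz_i+2\sum_{ij\in E}z_iz_j$ with $z_i=(1+s_i)/2$. This gives $h_i=-(k-1)/2$, and $J_{ij}=-1/2$ on edges. After rescaling, we can take $\bar h=1$, $\Delta=2$ and $\kappa=6$. The inequality $2(\sqrt n+2)\le n/216-6$ holds for $n\ge2\cdot10^5$. On every such graph of this size, and for every $\eta\in[0,2]$, the exact solution of the relaxation decodes to the empty set.

The dependence on $n$ disappears if the attractor is scaled separately at each spin, as in degree-normalized spectral methods (Trevisan, 2012). Discard isolated spins, put $w_i=\sum_j|J_{ij}|$, and define

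$$\mathcal H_w(x)=\frac\eta4\sum_iw_i(x_i^2-1)^2-\frac12x^\top\mathbf Jx.$$

Since $\mathbf J+\operatorname{diag}(w)\succeq\mathbf 0$, the same difference-of-convex splitting is available for $\eta\ge1$. Its update is $x_i\mapsto\sqrt[3]{x_i+(\mathbf Jx)_i/(\eta w_i)}$, at the same cost as (3).

**Proposition 5.2.** *Let $\eta\ge1$ and $a=\sqrt{1+1/\eta}$. For every instance, each global minimizer $x^*$ of $\mathcal H_w$ satisfies*

$$\varrho(\operatorname{sign}x^*)\ge\frac{2-4(a-1)^2}{a^2+1}.$$

The bound increases with $\eta$. It exceeds $0.43$ at $\eta=1$, exceeds $0.71$ at $\eta=2$, and tends to $1$. It does not assert that a global minimizer can be found efficiently.

## 6 CONCLUSION

The convergence theorem for DOCH cannot be extended to a positive approximation guarantee for general couplings at bounded $\eta$. The algorithm can reach the global optimum of its relaxation from almost every start and return a configuration of nearly maximal energy. For $1/2\le\eta=o(\sqrt n)$, we found the worst-case loss of global minimizers, including its leading constant, for both the Ising energy and MAX-CUT.

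Our statement about almost every start concerns DOCH with $\eta>1$. For its accelerated variant, or for $\eta\le1$, Theorem 3.2 applies to those runs that converge to a local minimizer. Theorems 4.2 and 5.1 concern global minimizers, which the iteration need not find. None of our results describes typical performance on zero-field random benchmarks.

## REFERENCES

Anonymous. A continuous energy Ising solver leveraging difference-of-convex programming. Submission to ICLR 2027, 2026.

D. Banerjee, S. Mahapatra, and K. N. Chaudhury. Local-minima-preserving continuous relaxation of Ising problems. *ICML*, 2026. arXiv:2606.30333.

F. Barahona. On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15:3241–3253, 1982.

J. S. Cummins, H. Salman, and N. G. Berloff. Ising Hamiltonian minimization: Gain-based computing with manifold reduction of soft spins vs quantum annealing. *Physical Review Research*, 7:013150, 2025.

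M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

H. Goto, K. Tatsumura, and A. R. Dixon. Combinatorial optimization by simulating adiabatic bifurcations in nonlinear Hamiltonian systems. *Science Advances*, 5:eaav2372, 2019.

Y. Inui, M. D. S. H. Gunathilaka, S. Kako, T. Aonishi, and Y. Yamamoto. Control of amplitude homogeneity in coherent Ising machines with artificial Zeeman terms. *Communications Physics*, 5:154, 2022.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

T. Leleu, Y. Yamamoto, P. L. McMahon, and K. Aihara. Destabilization of local minima in analog spin systems by correction of amplitude heterogeneity. *Physical Review Letters*, 122:040607, 2019.

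B. Liu, K. Wang, D. Xiao, and Z. Yu. Mathematical mechanism on dynamical system algorithms of the Ising model. arXiv:2012.01156, 2020.

B. Liu and D. Xiao. iSTAR: an algebraic-collapse framework for variational reduction in quantum-inspired continuous Ising solvers. arXiv:2607.05448, 2026.

A. Lucas. Ising formulations of many NP problems. *Frontiers in Physics*, 2:5, 2014.

L. Trevisan. Max cut and the smallest eigenvalue. *SIAM Journal on Computing*, 41:1769–1786, 2012.

Z. Wang, A. Marandi, K. Wen, R. L. Byer, and Y. Yamamoto. Coherent Ising machine based on degenerate optical parametric oscillators. *Physical Review A*, 88:063853, 2013.

A. Yamamura, H. Mabuchi, and S. Ganguli. Geometric landscape annealing as an optimization principle underlying the coherent Ising machine. arXiv:2309.08119, 2023.

## APPENDIX

Appendices A–D prove the results of Sections 2–5, in order.

## A PROOF OF PROPOSITION 2.1

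Stationarity gives $x^3=x+\mathbf Kx$. The second-order condition $3x_i^2-1\ge0$ gives $x_i\ne0$. Reversing the sign of $x_i$ changes $F$ by $2x_i(\mathbf Kx)_i=2r_i^2(r_i^2-1)$. This change is nonnegative, so $r_i\ge1$. ∎

## B HARD INSTANCES

### B.1 Proof of Proposition 3.1

Take $\beta=1$. Let $x$ be a critical point whose Hessian $3\operatorname{diag}(x^2)-\mathbf J-\alpha\mathbf I$ is positive semidefinite. We show that $x$ has constant sign and is unique up to negation. Since a global minimizer exists and $\mathcal H$ is even, this proves the proposition.

*The clique.* The hypotheses give $m\ge16^{2/3}\bar\eta>6\bar\eta$. Testing the Hessian on the indicator of the clique gives $3\sum_{i\le m}x_i^2\ge m(m-1)$. After replacing $x$ by $-x$ if necessary, some clique coordinate therefore has a value $R\ge\sqrt m/2$.

By stationarity, $x_i^3-(\alpha-1)x_i$ is the same for all $i\le m$. A clique coordinate $R'\ne R$ would give

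$$\alpha-1=R^2+RR'+R'^2\ge\tfrac34R^2\ge\tfrac3{16}m>\bar\eta,$$

which is impossible. So every clique coordinate equals $R$.

*The other spins.* Put $g=\varepsilon mR\ge8\bar\eta^{3/2}$ and write the remaining coordinates as $g^{1/3}z$. Stationarity reads

$$z^3=\mathbf Mz+\mathbf 1,\qquad \mathbf M=g^{-2/3}(\mathbf L+\alpha\mathbf I),\qquad\|\mathbf M\|_\infty\le\tfrac12. \tag{6}$$

Any solution has $\|z\|_\infty^3\le\frac12\|z\|_\infty+1$, so $\|z\|_\infty\le6/5$. It follows that $z_j^3\ge2/5$, and hence $z_j>1/2$, for all $j$. Two solutions thus satisfy

$$\tfrac34\|z-z'\|_\infty\le\|z^3-z'^3\|_\infty\le\tfrac12\|z-z'\|_\infty,$$

so they coincide. Because $\mathbf M$ has constant row sums and a real cubic has a real root, (6) has a constant solution. All remaining coordinates therefore equal one number $r>0$.

*Uniqueness.* Let $\tau$ be the row sum of $\mathbf L$ and put $t=r/R>0$. The two stationarity equations give $R^2=m-1+\alpha+\varepsilon Nt$ and

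$$\varepsilon Nt^4+(m-1+\alpha)t^3-(\tau+\alpha)t-\varepsilon m=0.$$

The coefficients change sign exactly once, whatever the sign of $\tau+\alpha$. By Descartes' rule, $t$ is unique. It determines $R$ and $r$. ∎

### B.2 Proof of Theorem 3.2

We use (5) with $N=n-m$. Split a vector as $x=(p,y)\in\mathbb R^m\times\mathbb R^N$, and put $U=\sum_ip_i$ and $V=\varepsilon\sum_jy_j$.

**(a)** Choose

$$m=\lceil8\bar\eta n^{1/3}\rceil,\qquad\varepsilon=(2n)^{-1/2},\qquad\mathbf L=-\varepsilon^2(\mathbf 1\mathbf 1^\top-\mathbf I).$$

Then $\varepsilon m^{3/2}\ge16\bar\eta^{3/2}$ and $\|\mathbf L\|_\infty\le1/2$, so Proposition 3.1 applies. Moreover,

$$x^\top\mathbf Jx=(U+V)^2-2V^2-\|p\|^2+\varepsilon^2\|y\|^2\ge-\|x\|^2,$$

because $2V^2\le\|y\|^2$. Equality holds at $x=e_1-e_2$. Thus $\lambda_-=1$ and $\alpha=\eta$.

For a spin vector,

$$2\mathcal E(s)=(V-U)^2-2U^2+m-\varepsilon^2N.$$

Here $|U|\le m=o(\sqrt n)$ and $|V|\le\varepsilon N=(1+o(1))\sqrt{n/2}$, with $V=\varepsilon N$ at $s=\mathbf 1$. Hence both $\mathcal E(\mathbf 1)$ and $\max_s\mathcal E(s)$ equal $(1+o(1))n/4$. The same identity gives $\mathcal E^*\ge-m^2$. Therefore $\varrho(\mathbf 1)\le-(1-o(1))n/(4m^2)$, as claimed.

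**(b)** Let $m$ be the least integer with $m\ge4\bar\eta^{3/5}n^{2/5}$ for which $N$ is even. Then $m=o(n)$. Choose $\xi\in\{-1,1\}^N$ with zero sum, and put

$$\varepsilon=\frac mn,\qquad\mathbf L=\varepsilon^2(\mathbf 1\mathbf 1^\top-\mathbf I)+\frac{\bar\eta}{2n}(\xi\xi^\top-\mathbf I).$$

The row sums are constant, and $\varepsilon m^{3/2}\ge32\bar\eta^{3/2}$. Since $\varepsilon^2n=m^2/n=o(\bar\eta)$, we have $\|\mathbf L\|_\infty\le\bar\eta$ for large $n$. So Proposition 3.1 applies. The identity

$$x^\top\mathbf Jx=(U+V)^2+\frac{\bar\eta}{2n}(\xi^\top y)^2-\|p\|^2-\Big(\varepsilon^2+\frac{\bar\eta}{2n}\Big)\|y\|^2$$

shows again that $\lambda_-=1$ for large $n$. Its value at $x=\mathbf 1$ is at most $4m^2$. Its value at $x=(\mathbf 1,\xi)$ is at least $(1-o(1))\bar\eta n/2$. Hence

$$\varrho(\mathbf 1)\le(8+o(1))\frac{m^2}{\bar\eta n}=(128+o(1))(\bar\eta/n)^{1/5}.\qquad∎$$

### B.3 Proof of Corollary 3.3

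Every orbit converges to one of finitely many critical points. By Proposition 3.1, it suffices to show that a critical point $c$ with a negative Hessian eigenvalue attracts a null set. We adapt the standard argument (Lee et al., 2019). The cube root is not differentiable at zero, so we work with the inverse map.

Take $\beta=1$ and $\mathbf A=\mathbf J+\alpha\mathbf I\succ\mathbf 0$. The inverse of the update is the polynomial map $\mathcal S(x)=\mathbf A^{-1}x^3$. Its derivative

$$\nabla\mathcal S(c)=3\mathbf A^{-1}\operatorname{diag}(c^2)=\mathbf I+\mathbf A^{-1}\nabla^2\mathcal H(c)$$

is self-adjoint for the inner product defined by $\mathbf A$. Its eigenvalues are nonnegative, and at least one is below $1$.

Let $E_1\ne\{0\}$ be the span of the eigenvectors with eigenvalue below $1$, and let $\theta<1$ be the largest such eigenvalue. Let $E_2$ be the span of the other eigenvectors. Write $|v|_1$ and $|v|_2$ for the $\mathbf A$-norms of the two components of $v$. Choose a closed ball $\mathcal B$ about $c$ on which $\mathcal S-\nabla\mathcal S(c)$ is $\frac{1-\theta}2$-Lipschitz in the norm $|v|_1+|v|_2$.

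Suppose two orbits stay in $\mathcal B$, and let $\delta_k$ be their difference. Then

$$|\delta_k|_1-|\delta_k|_2\le\theta|\delta_{k+1}|_1-|\delta_{k+1}|_2+\tfrac{1-\theta}2\big(|\delta_{k+1}|_1+|\delta_{k+1}|_2\big)=\tfrac{1+\theta}2\big(|\delta_{k+1}|_1-|\delta_{k+1}|_2\big).$$

Since $\delta_k$ is bounded, iterating gives $|\delta_0|_1\le|\delta_0|_2$.

The closed set $Z$ of points whose orbits stay in $\mathcal B$ therefore meets each translate of $E_1$ at most once. By Fubini's theorem it is null. The points attracted to $c$ lie in $\bigcup_k\mathcal S^k(Z)$, which is null because $\mathcal S$ is locally Lipschitz. Finally, $x^*$ has no zero coordinate, so the signs of an orbit converging to $\pm x^*$ are eventually constant. ∎

### B.4 Proof of Proposition 3.4

The $2\times2$ principal submatrices give $|J_{ij}|\le\lambda_-$, so $\|\mathbf K\|_\infty<1/3$. Put $\gamma=2/(3\sqrt3)$. On the box

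$$Q=\{x:\ 1/\sqrt3\le\sigma_ix_i\le2/\sqrt3\ \text{ for all }i\}$$

we have $|(\mathbf Kx)_i|<\gamma$. The function $r^3-r$ equals $-\gamma$ at $r=1/\sqrt3$ and $\gamma$ at $r=2/\sqrt3$. Hence the outward derivative of $F$ is positive on every face, and the minimum over $Q$ is a local minimizer of $F$. The same two values show that $x\mapsto\sqrt[3]{x+\mathbf Kx}$ maps $Q$ into itself. Since $\sigma\in Q$, the proposition follows. ∎

## C ROUNDING ANALYSIS

We use the normalization (4) and put $D=\sqrt n/\eta$. Both extremal examples rest on the following lemma.

**Lemma C.1.** *Let $d\to\infty$ with $d=O(\sqrt N)$, and let*

$$\mathbf K=\begin{pmatrix}0&(d/N)\mathbf 1^\top\\(d/N)\mathbf 1&\mathbf L\end{pmatrix},\qquad\|\mathbf L\|_\infty=O(d^{4/3}/N),$$

*where $\mathbf L$ is an $N$-spin coupling matrix. Let $(t,y)$ be a global minimizer of $F$ with $t>0$, and let $\mu$ be the mean of $y$. Then $t^3-t=d\mu\ge0$, $|y_j|=1+o(1)$ uniformly in $j$, and*

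$$-\tfrac12y^\top\mathbf Ly-\tfrac34(d\mu)^{4/3}\le-\tfrac12\mathbf 1^\top\mathbf L\mathbf 1-\tfrac34d^{4/3}+o(d^{4/3}). \tag{7}$$

*Proof.* The first claim is Proposition 2.1. Put $\ell=\|y\|_\infty\ge1$. From $(t-1)^3\le t^3-t\le d\ell$ we get $t\le2d^{1/3}\ell$. Therefore

$$\ell^3-\ell\le dt/N+\|\mathbf L\|_\infty\ell=O(d^{4/3}/N)\,\ell=o(1)\,\ell.$$

So $\ell=1+o(1)$ and $t=O(d^{1/3})$. For (7), combine $F(t,y)\le F(d^{1/3},\mathbf 1)$ with

$$F(t,y)\ge\tfrac14t^4-d\mu t-\tfrac12t^2-\tfrac12y^\top\mathbf Ly\qquad\text{and}\qquad\tfrac14t^4-d\mu t\ge-\tfrac34(d\mu)^{4/3}.\qquad∎$$

### C.1 Proof of Theorem 4.1

*The guarantee.* Let $x,s,r$ be as in Proposition 2.1. Define

$$R=\max_ir_i,\qquad S=-s^\top\mathbf Ks,\qquad P=x^\top\mathbf Kx,\qquad \mathrm{OPT}=\max_{\sigma\in\{-1,1\}^n}\sigma^\top\mathbf K\sigma.$$

We must bound $\Lambda=S/\mathrm{OPT}=-\varrho(s)$, and may assume $\Lambda>1$. A quadratic form with zero diagonal attains its maximum over a cube at a vertex. Hence $P\le R^2\,\mathrm{OPT}$.

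The matrix $\mathbf G=\mathbf K+\eta^{-1}\mathbf I$ is positive semidefinite, with diagonal entries $1/\eta$. Put $W=(x-s)^\top\mathbf G(x-s)\ge0$. Expanding and using Proposition 2.1 gives

$$W=P-S-\sum_i\Big[2(r_i^3-r_i)-\frac{(r_i-1)^2}\eta\Big]\le P-S,$$

because $r_i\ge1$ and $\eta\ge1/2$. Consequently,

$$1\le1+W/S\le P/S\le R^2/\Lambda. \tag{8}$$

Choose $i$ with $r_i=R$. Apply the Cauchy–Schwarz inequality for $\mathbf G$ to $s$ and $x-s$ separately, and then the ordinary Cauchy–Schwarz inequality. Since $s^\top\mathbf Gs=n/\eta-S$, this gives

$$R^3-R\le|(\mathbf Gx)_i|\le\eta^{-1/2}\Big(\sqrt{n/\eta-S}+\sqrt S\sqrt{W/S}\Big)\le D\sqrt{1+W/S}\le\frac{DR}{\sqrt\Lambda}.$$

By (8), $R^2\ge\Lambda$. Thus $(\Lambda-1)^{3/2}\le(R^2-1)\sqrt\Lambda\le D$, which gives $\Lambda\le1+D^{2/3}$.

*Sharpness.* In Lemma C.1, take $N=n-1$ and $\mathbf L=-d^{4/3}N^{-2}(\mathbf 1\mathbf 1^\top-\mathbf I)$. For $d=O(\sqrt N)$,

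$$-\lambda_{\min}(\mathbf K)=d/\sqrt N+O(d^{4/3}/N)=(1+o(1))\,d/\sqrt N.$$

By continuity, some $d=(1+o(1))D$ makes this exactly $1/\eta$. We take $\mathbf J=\mathbf K$, so that $\alpha=1$.

Inequality (7) becomes $\frac12\mu^2-\frac34\mu^{4/3}\le-\frac14+o(1)$. On $[0,\infty)$, the left side has minimum $-\frac14$, attained only at $\mu=1$. Hence $\mu\to1$, and the mean of $\operatorname{sign}(y)$ also tends to $1$.

If a spin vector has first spin $+1$ and its other spins have mean $\nu$, then

$$s^\top\mathbf Ks=2d\nu-d^{4/3}\nu^2+d^{4/3}/N.$$

It follows that $S=(1+o(1))d^{4/3}$ and $\mathrm{OPT}\le d^{2/3}+o(1)$. So $\Lambda\ge(1-o(1))D^{2/3}$, matching the guarantee. ∎

### C.2 Proof of Theorem 4.2

Write $\mathbf K=-\mathbf B$. The matrix $\mathbf B$ is nonnegative, so $\|\mathbf B\|=\lambda_{\max}(\mathbf B)=1/\eta$. We measure edge weights by $\mathbf B$. Let $T$ be the total weight, $M$ the maximum cut, and $C$ the cut of $\operatorname{sign}(x)$.

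*The guarantee.* Put $u_i=r_i-1\ge0$, and let $p_i$ be the weight of the cut edges at $i$. We have $\frac14(r_i^2-1)^2\ge u_i^2+\frac14u_i^4$. Each uncut edge contributes at least its weight to $F$. Therefore

$$F(x)\ge\sum_i\Big(u_i^2+\frac{u_i^4}4\Big)+T-2C-\sum_ip_iu_i-\frac12u^\top\mathbf Bu.$$

The last term has size at most $\|u\|^2/(2\eta)\le\|u\|^2$. Comparison with a maximum cut gives $F(x)\le T-2M$. Hence

$$2(M-C)\le\sum_i\Big(p_iu_i-\frac{u_i^4}4\Big)\le\frac34\sum_ip_i^{4/3}=\frac34\sum_{ij\text{ cut}}B_{ij}\big(p_i^{1/3}+p_j^{1/3}\big). \tag{9}$$

In particular, $C>0$.

On each cut edge, the larger of $p_i,p_j$ is at most $\|\mathbf B\mathbf 1\|\le D$. The smaller is at most $\sqrt{p_ip_j}$, and

$$\sum_{ij\text{ cut}}B_{ij}\sqrt{p_ip_j}\le\frac1{2\eta}\sum_ip_i=\frac C\eta.$$

By concavity of the cube root, the last sum in (9) is at most $C(D^{1/3}+\eta^{-1/3})$. Thus $M/C\le1+\frac38(D^{1/3}+\eta^{-1/3})$.

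*Sharpness.* Fix $\theta\in(0,3/4)$. Let $N$ be the largest even integer below $n$, and put $k=\lfloor\theta D^{1/3}\rfloor$. Take a $k$-regular bipartite graph on $N$ vertices and join an apex to all of them. Add an isolated vertex if needed to reach $n$ vertices.

The top adjacency eigenvalue lies in $[\sqrt N,\sqrt N+k]$. Each edge therefore has weight $d/N$ in $\mathbf B$, with $d=(1+o(1))D$. After reversing the sign of the apex variable, Lemma C.1 applies.

Since $|y_j|=1+o(1)$, we have $(1-y_i)(1-y_j)\ge-o(1)$ uniformly. Summing over the $kN/2$ bipartite edges gives

$$-\tfrac12y^\top\mathbf Ly\ge kd\big(\mu-\tfrac12-o(1)\big),\qquad\text{while}\qquad-\tfrac12\mathbf 1^\top\mathbf L\mathbf 1=\tfrac12kd.$$

So (7) yields $\theta\mu-\frac34\mu^{4/3}\le\theta-\frac34+o(1)$. Since $0\le\mu\le1+o(1)$, the left side is at least $(\theta-\frac34)\mu-o(1)$. This forces $\mu\to1$.

Now $t=(1+o(1))d^{1/3}>k\|y\|_\infty$ for large $n$. Every $y_j$ then has a positive local field, so $y_j>0$ by Proposition 2.1. In the original variables, the rounded cut consists of exactly the $N$ apex edges. The bipartition cuts at least $kN/2$ edges. Hence $M/C\ge(\theta/2-o(1))D^{1/3}$. Letting $\theta$ increase to $3/4$ sufficiently slowly with $n$ matches the guarantee. ∎

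### C.3 Proof of Proposition 4.3

Keep the notation $\mathbf B,T$ from C.2, now with $\|\mathbf B\|\le1$, and put $\gamma=2/(3\sqrt3)$.

*An amplitude estimate.* Let $\mathbf B'$ be the matrix of a subgraph of total weight $T'$. We claim that, for any positive vector $r$,

$$r^3-r\le\mathbf B'r\quad\Longrightarrow\quad\|(r-\mathbf 1)_+\|^2\le2T'. \tag{10}$$

Put $v=(r-\mathbf 1)_+$ and multiply the $i$th inequality by $v_i/r_i\le\min(1,v_i)$. Summing gives $2\|v\|^2\le\mathbf 1^\top\mathbf B'\mathbf 1+v^\top\mathbf B'v\le2T'+\|v\|^2$, which proves (10).

*A box with an interior minimum.* Let $\bar r$ be the vector of amplitudes of a global minimizer of (4) with $\mathbf K=+\mathbf B$. It is itself a global minimizer for these couplings. So $\bar r\ge\mathbf 1$ and $\bar r^3-\bar r=\mathbf B\bar r$.

Let $Y=\{i:\bar r_i\ge2/\sqrt3\}$. By (10), $|Y|\le2T/(2/\sqrt3-1)^2\le84T$. For $i\notin Y$ we have $(\mathbf B\bar r)_i<\gamma$. Choose $\theta>1$ with $\theta(\mathbf B\bar r)_i<\gamma$ for all such $i$. Let $\sigma$ be a maximum cut of the graph induced on the complement of $Y$.

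Return to $\mathbf K=-\mathbf B$, and let $x$ minimize $F$ over the box

$$|x_i|\le\theta\bar r_i\ \text{ for all }i,\qquad\sigma_ix_i\ge1/\sqrt3\ \text{ for }i\notin Y.$$

On an outer face, $|x_i|^3-|x_i|>\theta(\mathbf B\bar r)_i\ge|(\mathbf Bx)_i|$. On an inner face, $|x_i|^3-|x_i|=-\gamma$ and $|(\mathbf Bx)_i|<\gamma$. In both cases the outward derivative of $F$ is positive. So $x$ is interior and is a local minimizer of $F$. The second-order condition gives $r_i=|x_i|\ge1/\sqrt3$ for all $i$.

*The cut.* Split $\mathbf B=\mathbf B_c+\mathbf B_u$ into cut and uncut edges, and let $C$ be the cut weight. Stationarity gives $r^3-r=\mathbf B_cr-\mathbf B_ur$. By (10), $v=(r-\mathbf 1)_+$ satisfies $\|v\|^2\le2C$.

For $i\in Y$, reversing $x_i$ stays in the box, so $(\mathbf B_ur)_i\le(\mathbf B_cr)_i$. Summing over $Y$ shows that the uncut weight touching $Y$ is at most

$$\sqrt3\,\mathbf 1_Y^\top\mathbf B_c(\mathbf 1+v)\le\sqrt3\big(2C+\sqrt{168\,TC}\big).$$

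The remaining uncut weight is at most $C$, by the choice of $\sigma$. Hence $T\le(2+2\sqrt3)C+\sqrt{504\,TC}$. This is impossible if $C<T/600$. ∎

## D EXTERNAL FIELDS AND REWEIGHTING

### D.1 Proof of Theorem 5.1

Take $\beta=1$. Let $(y,t)$ be a global minimizer, with $t\ge0$ by symmetry, and put $\ell=\|y\|_\infty$.

Suppose first that $t>\Delta\ell$. The field $f_i=th_i+(\mathbf Jy)_i$ is then nonzero and has the sign of $h_i$. Stationarity gives $y_i^3-\alpha y_i=f_i$, so $y_i\ne0$. Comparison with the point obtained by reversing $y_i$ gives $y_if_i\ge0$. Thus $\operatorname{sign}(ty)=\operatorname{sign}(h)$.

It remains to exclude $t\le\Delta\ell$. In that case, stationarity at a largest coordinate of $y$ gives $\ell\le a$, where $a^2=\alpha+(\bar h+1)\Delta$. At any critical point $x$, we have $\mathcal H(x)=-\frac14\sum_ix_i^4$. Hence

$$\mathcal H(y,t)\ge-\tfrac14(n+\Delta^4)a^4. \tag{11}$$

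Put $z=(n/a^2)^{1/3}$. The hypothesis gives $z\ge\kappa>\Delta$. Using $\alpha-\Delta=a^2-\kappa$ and $n=z^3a^2$, we obtain

$$\begin{aligned}\mathcal H(a\operatorname{sign}h,\ za)&\le n\Big(\frac{a^4}4-\frac{(\alpha-\Delta)a^2}2\Big)+\frac{z^4a^4}4-nza^2\\&=a^4\Big(-\frac n4+\frac{\kappa z^3}2-\frac{3z^4}4\Big)\le-\tfrac14(n+z^4)a^4.\end{aligned}$$

This is strictly below the bound (11), contradicting minimality. ∎

### D.2 Proof of Proposition 5.2

Let $x$ be a global minimizer, with signs $s_i$ and amplitudes $r_i$. The proof of Proposition 2.1 gives $r_i\ge1$ and $s_i(\mathbf Jx)_i=\eta w_i(r_i^3-r_i)$. At a largest amplitude, this implies $\eta(r_i^2-1)\le1$. So $1\le r_i\le a$ for all $i$. Put $\Sigma=\eta\sum_iw_i(r_i^2-1)$.

Comparison with a ground state, followed by stationarity, gives

$$-\mathcal E^*\le-\mathcal H_w(x)=\frac\eta4\sum_iw_i(r_i^4-1)\le\frac{a^2+1}4\,\Sigma. \tag{12}$$

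Since $\mathbf J\succeq-\operatorname{diag}(w)$, we also have

$$\begin{aligned}s^\top\mathbf Js&=2s^\top\mathbf Jx-x^\top\mathbf Jx+(x-s)^\top\mathbf J(x-s)\\&\ge\eta\sum_iw_i(r_i^2-1)\Big[1-(r_i-1)^2-\frac1\eta\cdot\frac{r_i-1}{r_i+1}\Big].\end{aligned}$$

The bracket decreases in $r_i$. Because $1/\eta=a^2-1$, its value at $r_i=a$ is $1-2(a-1)^2>0$. Thus $-\mathcal E(s)\ge\frac12\big(1-2(a-1)^2\big)\Sigma$. Combining this with (12) proves the claim. ∎
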